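# Nonparametric prediction of isotropic spatio-temporal processes without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal predictor of a non-Gaussian random field from $m-1$ noisy values is a function of many variables. The exponent in the usual nonparametric rate therefore tends to zero as $m$ grows, even if isotropy is used to remove some variables. We show that isotropy of the law of the field does much more than remove variables. We consider a bounded isotropic field on $\mathbb R^d$, $d\ge2$, observed with Gaussian errors at a fixed number of random locations at each of $T$ times. The locations have a bounded density and the observations are geometrically mixing. No smoothness or continuity is assumed. For every fixed $m$ and $d$, the optimal predictor can be estimated with integrated squared error $O(T^{-\gamma})$ for some $\gamma>1/2$. In the plane, for $m\ge5$, the minimax exponent is exactly $(2m-2)/(4m-5)$. For $m=2$ it is $d/(d+1)$. In the other cases our upper and lower bounds do not coincide, but they show that for fixed $m$ the exponent tends to one as $d$ grows. If isotropy is weakened to spatial stationarity, no uniformly consistent estimator exists.

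*Keywords and phrases:* Curse of dimensionality, isotropy, metric entropy, minimax rates, mixing, nonlinear prediction, spatio-temporal processes.

## 1 Introduction

Spatio-temporal data frequently consist of a few noisy readings of a random surface, taken at places which change from one occasion to the next. A general model for such data is

$$Y_{t,i}=\Phi_t(U_{t,i})+V_{t,i},\qquad t=1,\dots,T,\quad i=1,\dots,N,\tag{1.1}$$

where $\Phi_t$ is a random field, the $U_{t,i}\in\Omega\subset\mathbb R^d$ are the locations and the $V_{t,i}$ are measurement errors. Write $Y_t(u)$ for a noisy reading at a fixed location $u$. The best predictor of the field at $u_m$, given $m-1$ readings taken $s$ periods earlier, is

$$\psi(\underline y,\underline u)=\mathbb E\big(\Phi_t(u_m)\mid Y_{t-s}(u_i)=y_i,\ i=1,\dots,m-1\big).\tag{1.2}$$

For a Gaussian field $\psi$ is the kriging predictor, and only the mean and covariance have to be estimated. In general $\psi$ depends on the $m$-point distributions of the field.

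Johannes and Subba Rao (2006) estimate $\psi$ by kernel smoothing. With $\rho$ derivatives, their bias and variance bounds give a pointwise squared error of order $T^{-2\rho/(2\rho+(d+1)m-1)}$. They show that isotropy removes the effect of the dimension on the linear predictor. In their Remark 5.1 they note that the same argument fails for $\psi$, which remains a function of $(m+2)(m-1)/2$ responses and distances. They ask whether the curse of dimensionality can be avoided in a realistic way. Later theory for learning with invariances also proceeds by counting variables: the dimension in a smoothness-based rate is replaced by that of the quotient space (Tahmasebi and Jegelka (2023)). The resulting exponent still tends to zero with $m$.

In this paper we show that isotropy is by itself enough. Suppose the field is bounded and its law is invariant under rigid motions, the errors are Gaussian and the observations are geometrically mixing. Then, with no smoothness assumption, the minimax integrated squared error is $O(T^{-\gamma})$ with $\gamma>1/2$ for every fixed $m\ge 2$ and $d\ge2$. In the plane, for $m\ge5$, it equals

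$$T^{-\frac{2m-2}{4m-5}+o(1)}.\tag{1.3}$$

These statements concern the exponent; the constants depend on $m$ and $d$.

That rotation invariance forces some regularity is classical. Schoenberg (1938) showed this for radial positive definite functions, and Bourgain (1986) used a related smoothing effect for configurations of $m\le d$ points. In our setting this effect provides $(d-1)/2$ derivatives in mean square. In the plane that would give only the exponent $1/(2m-2)$, and the main work lies in passing from there to (1.3).

Earlier statistical work on invariant fields has mostly concerned second moments (cf. Shapiro and Botha (1991), Hall, Fisher, and Hoffmann (1994), Hall and Patil (1994)). Holderrieth, Hutchinson, and Teh (2021) build Euclidean invariance into trained nonlinear predictors. Bevilacqua and Araya (2026) compare kriging with optimal prediction for transformed Gaussian fields under infill asymptotics. We are not aware of earlier minimax rates for (1.2) under isotropy alone.

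In Section 2 we state the assumptions. In Section 3 we bound the metric entropy of the $m$-point moment functions of isotropic fields. This result does not involve the sampling scheme and may be of separate interest. In Section 4 we define the estimator, give upper and lower bounds for the risk, and show that stationarity is not sufficient. Section 5 contains an example, and Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2 The model and observations

We fix integers $d\ge2$, $N\ge m\ge2$ and $s\ge0$, a bounded Borel set $\Omega\subset\mathbb R^d$ with nonempty interior, and constants $c_0>0$ and $C_0\ge1$. Let $G$ be the group of rigid motions $y\mapsto x+ky$, with $x\in\mathbb R^d$ and $k\in K:=SO(d)$. We observe the pairs $(Y_{t,i},U_{t,i})$ in (1.1).

**Assumption 2.1.** $\{\Phi_t\}_t$ is a stationary sequence of jointly measurable random fields on $\mathbb R^d$ with values in $[-1,1]$. For every $g\in G$, the pairs $(\Phi_t\circ g,\Phi_{t-s}\circ g)$ and $(\Phi_t,\Phi_{t-s})$ have the same finite-dimensional distributions.

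**Assumption 2.2.**

(i) The $V_{t,i}$ are iid $N(0,\sigma^2)$, with $\sigma^2\in[1/C_0,C_0]$ unknown.

(ii) The series $\{(U_{t,1},\dots,U_{t,N})\}_t$ is stationary. The vector $\underline U_t=(U_{t-s,1},\dots,U_{t-s,m-1},U_{t,m})$ has a density bounded by $C_0$ with respect to the uniform distribution on $\Omega^m$.

(iii) The fields, the locations and the errors are mutually independent.

(iv) The strong mixing coefficients of $\{(Y_{t,i},U_{t,i})_{i\le N}\}_t$ satisfy $\alpha(n)\le e^{-c_0n}$.

Let $Z_t=(Y_{t-s,1},\dots,Y_{t-s,m-1},\underline U_t)$ and let $P_Z$ be its law. By (iii), $\mathbb E(Y_{t,m}\mid Z_t)=\psi(Z_t)$. We study the minimax risk

$$R_T=\inf_{\hat\psi}\ \sup\ \mathbb E\int(\hat\psi-\psi)^2\,dP_Z,$$

where the supremum is over all models satisfying Assumptions 2.1 and 2.2. The integral is the excess mean squared prediction error of $\hat\psi$ on an independent copy of the process.

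**Remark 2.1.** The paths of $\Phi_t$ need not be continuous, and no decay of dependence in space is required. The bound $1$ in Assumption 2.1 is only a choice of units. □

## 3 Moment functions of isotropic fields

Let $\mathcal M$ be the class of functions

$$M(\underline u)=\mathbb E\,F_1(u_1)\cdots F_m(u_m),\qquad\underline u\in\Omega^m,$$

where $(F_1,\dots,F_m)$ is any jointly measurable $[-1,1]^m$-valued field on $\mathbb R^d$ with $G$-invariant finite-dimensional distributions. The class includes the $m$-point correlation functions of isotropic random media (cf. Torquato (2002)). We write $H(\mathcal K,\epsilon)$ for the logarithm of the least number of $\epsilon$-balls which cover a set $\mathcal K$.

The configurations of $m$ points, up to rigid motions, form a space of dimension $p=\sum_{j=1}^{m-1}\min(j,d)$. Define

$$\underline\kappa=\frac{\max(m-1,\ 2m-d-1)}{d-1},\qquad
\overline\kappa=\begin{cases}1/(d-1), & m=2,\\ \max(2m-3,\,6), & d=2,\ m\ge3,\\ 3p/(d-1), & d\ge3,\ m\ge3.\end{cases}\tag{3.1}$$

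Then $\underline\kappa=\overline\kappa$ if $m=2$, and also if $d=2$ and $m\ge5$.

**Theorem 3.1.** *Let $d,m\ge2$. In $L^2(\Omega^m)$ we have, for some $c>0$ and as $\epsilon\to0$,*

$$c\,\epsilon^{-2\underline\kappa/(1+\underline\kappa)}\le H(\mathcal M,\epsilon)\le\epsilon^{-2\overline\kappa/(1+\overline\kappa)-o(1)}.$$

The entropy exponent is thus smaller than $2$, however many points are involved.

**Remark 3.1 (Outline of the proof).** Take $d=2$ and $m\ge5$, and consider the part of $M$ for which all the $F_i$ oscillate at frequency $L$. It has about $L^{2m-3}$ degrees of freedom. It is also a mixture of products averaged over $G$, and we show that this limits its entropy to about $1/(L\epsilon^2)$. The smaller of the two bounds never exceeds $\epsilon^{-(2m-3)/(m-1)}$.

The second bound amounts to estimating the injective norm of a Gaussian tensor whose entries are tied together by the group. The bound of Boedihardjo (2024) requires independent entries. The general bounds of Latała (2006) and Bandeira et al. (2024) can lose powers of the dimension. We argue directly instead. Any large family of products carries a distribution under which their autocorrelations are concentrated, and under this distribution the averaged products cannot be well separated. □

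## 4 Estimation of the optimal predictor

### 4.1 The estimator

Let $\Psi$ be the set of all predictors (1.2) which arise under Assumptions 2.1 and 2.2. Its elements are bounded by $1$. Define the measure $\mu(d\underline y,d\underline u)=e^{-|\underline y|^2/(4C_0)}d\underline y\,d\underline u$ on $\mathbb R^{m-1}\times\Omega^m$, and put

$$\gamma(\kappa)=\frac{1+\kappa}{1+2\kappa}.$$

Let $\Psi_T\subset\Psi$ be a smallest $T^{-\gamma(\overline\kappa)/2}$-net of $\Psi$ in $L^2(\mu)$. It does not depend on the data or on $\sigma$. Let $\tilde Y_t$ be $Y_{t,m}$ clipped to $[-\log T,\log T]$. The estimator is

$$\hat\psi=\operatorname*{arg\,min}_{\vartheta\in\Psi_T}\ \sum_{t=s+1}^T\big(\tilde Y_t-\vartheta(Z_t)\big)^2.\tag{4.1}$$

### 4.2 Rates of convergence

**Theorem 4.1.** *Fix $d\ge2$, $N\ge m\ge2$ and $s\ge0$. Over the models satisfying Assumptions 2.1 and 2.2 we have, for some $c>0$ and as $T\to\infty$,*

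$$c\,T^{-\gamma(\underline\kappa)}\le R_T\le T^{-\gamma(\overline\kappa)+o(1)},$$

*and the estimator (4.1) attains the upper bound. In particular:*

*(i) for all $m$ and $d$, $R_T=O(T^{-\gamma})$ for some $\gamma>1/2$;*

*(ii) if $d=2$ and $m\ge5$, then $R_T=T^{-(2m-2)/(4m-5)+o(1)}$;*

*(iii) if $m=2$, then $R_T=T^{-d/(d+1)+o(1)}$.*

**Remark 4.1 (The roles of $m$ and $d$).** For fixed $d$, both $\gamma(\underline\kappa)$ and $\gamma(\overline\kappa)$ exceed $1/2$ by an amount of order $1/m$. Hence $1/2$ is the best exponent which holds for all $m$. For fixed $m$, both fall short of $1$ by an amount of order $1/d$. A large spatial dimension therefore brings the exponent close to the parametric one. □

The same rates hold for moment functions. For $m=2$ and a centred field, this is the covariance used in linear prediction.

**Corollary 4.2.** *Under the same assumptions, the bounds of Theorem 4.1 hold for the minimax squared $L^2(\Omega^m)$ error in estimating $\mathbb E\{\Phi_t(u_m)\prod_{i<m}\Phi_{t-s}(u_i)\}$.*

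The rotations are essential.

**Proposition 4.3.** *If $G$ is replaced by the group of translations in Assumption 2.1, then $\inf_TR_T>0$.*

## 5 An example

Let $\{\xi_t\}_t$ be iid, jointly measurable fields on the plane with $G$-invariant law. They may be Gaussian fields of any roughness, Boolean models or random mosaics. For a Borel function $\Lambda$ with values in $[-1,1]$ set

$$\Phi_t(u)=\Lambda(\xi_t(u),\dots,\xi_{t-q}(u)),$$

and suppose that the locations are iid uniform and the errors Gaussian. The observations are $q$-dependent, so our assumptions hold for suitable $c_0$ and $C_0$.

Table 1 gives the minimax exponent over our class. For comparison it also gives the usual smoothing exponent for a twice differentiable function of the $3m-4$ variables which remain after rigid motions are factored out.

| $m$ | 2 | 3 | 4 | 5 | 7 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| Theorem 4.1, no smoothness | 2/3 | [7/13, 4/7] | [7/13, 6/11] | 8/15 | 12/23 | 1/2 |
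| Smoothing, two derivatives | 2/3 | 4/9 | 1/3 | 4/15 | 4/21 | 0 |

*Table 1: Exponents of the squared error in the plane.*

With six predictors, the number used in the application of Johannes and Subba Rao (2006), the smoothing rate would need more than nine derivatives to reach $12/23$.

## 6 Concluding remarks

We have shown that, for bounded fields with Gaussian errors, isotropy can replace smoothness and keeps the exponent of the risk above $1/2$.

The exact exponent remains open for $d=2$ with $m\in\{3,4\}$, and for $d\ge3$ with $m\ge3$. In the plane, the loss comes from the terms in which exactly three of the factors oscillate rapidly. The estimator (4.1) shows what is statistically possible, but it is not a practical algorithm. Finally, we have kept $N$ fixed and assumed geometric mixing. Johannes and Subba Rao (2006) allow spatial nonstationarity, growing $N$ and slow pairwise mixing, and our results do not cover those cases.

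## A Appendix: Proofs

The constants $c,C>0$ depend only on the quantities fixed in Section 2 and may change from line to line. Let $B_r$ be the ball of radius $r$ about the origin. After a shift and a change of scale, $\Omega\subset B_1$ and $0$ is interior to $\Omega$. The centres of a cover can always be moved into the covered set by doubling the radius.

For a finite subset $\mathcal T$ of a Euclidean space, let $\mathsf w(\mathcal T)=\mathbb E\max_{t\in\mathcal T}\langle\mathsf g,t\rangle$, with $\mathsf g$ standard normal. We use the following known results.

**(F1)** The inequalities of Dudley and Sudakov (Vershynin (2018), Theorems 8.1.3 and 7.4.1):
$$\mathsf w(\mathcal T)\le C\int_0^\infty H(\mathcal T,\delta)^{1/2}d\delta,\qquad H(\operatorname{conv}\mathcal T,\epsilon)\le C\,\mathsf w(\mathcal T)^2/\epsilon^2.$$

**(F2)** Talagrand's comparison inequality (ibid., Corollary 8.6.3). If $\mathbb Ee^{\langle\Theta,t\rangle}\le e^{v^2\|t\|^2/2}$ for all $t$, then $\mathbb E\max_{t\in\mathcal T}\langle\Theta,t\rangle\le Cv\,\mathsf w(\mathcal T)$.

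**(F3)** The noncommutative Khintchine inequality (Lust-Piquard and Pisier (1991), Buchholz (2001)). For Hilbert–Schmidt operators $O_n$, integers $q\ge1$ and Schatten norms $\|\cdot\|_{(q)}$,
$$\mathbb E\Big\|\sum_n\mathsf g_nO_n\Big\|_{(2q)}\le C\sqrt q\,\max\Big(\Big\|\sum_nO_n^*O_n\Big\|_{(q)},\Big\|\sum_nO_nO_n^*\Big\|_{(q)}\Big)^{1/2}.$$

**(F4)** Merlevède, Peligrad, and Rio (2009), Theorem 2. Let $\{X_t\}$ be centred and stationary, with $|X_t|\le B$ and $\alpha(n)\le e^{-cn}$. Put $v^2=\sum_{t\in\mathbb Z}|\operatorname{cov}(X_0,X_t)|$. Then for $n\ge2$, with $c'$ depending only on $c$,
$$\mathbb P\Big(\Big|\sum_{t=1}^nX_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{nv^2+B^2+xB\log^2n}\Big).$$

### A.1 Averages over the motion group

Write $g=(x,k)$ and $dg=dx\,dk$, where $dk$ is the Haar probability on $K$. The measure $dg$ is left and right invariant. For real $f,f_1,\dots,f_m\in L^2(B_3)$, extended by zero, define

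$$\mathcal A(f_1,\dots,f_m)(\underline u)=\int_G\prod_if_i(gu_i)\,dg,\qquad\phi_f(g)=\int f(y)f(gy)\,dy.$$

The first function is $G$-invariant. We regard it as an element of the Hilbert space $\mathcal H$ of translation invariant functions of $\underline u$. The norm is the $L^2$ norm in the other variables after setting $u_j=0$, and it does not depend on $j$.

In $\|\mathcal A(f)\|^2$, write one of the two factors as an integral over $(x,k)$ and take the points $x+ku_i$ as new variables. By invariance of the other factor,

$$\|\mathcal A(f_1,\dots,f_m)\|^2=\int\mathcal A(f)(\underline u)\prod_if_i(u_i)\,d\underline u=\int_G\prod_i\phi_{f_i}(g)\,dg.\tag{A.1}$$

We have $|\phi_f|\le\|f\|_2^2$, and $\phi_f(x,k)=0$ for $|x|>6$. Hence $\mathcal A$ is a bounded multilinear map.

Choose an even, smooth function $\chi_1$ supported in $B_{1/2}$, with integral one and vanishing moments of orders $1,\dots,d$. For $L=2,4,8,\dots$ let
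$$\chi_L(x)=L^d\chi_1(Lx)-(L/2)^d\chi_1(Lx/2).$$
For $L=1,2,4,\dots$ put $\Delta_La=\chi_L*a$. Then $a=\sum_L\Delta_La$ in $L^2$, and

$$\|\chi_L\|_1\le C,\qquad\|\chi_L\|_2^2\le CL^d,\qquad|\hat\chi_L(\zeta)|^2\le C\{(1+|\zeta|)/L\}^{d-1}.\tag{A.2}$$

We also need a standard estimate of the type found in Agmon and Hörmander (1976). For $h\in L^2(K)$,

$$\int_{B_6}\Big|\int_Kh(k)e^{\mathrm i\zeta\cdot kv}dk\Big|^2dv\le C(1+|\zeta|)^{1-d}\|h\|_2^2.\tag{A.3}$$

To see this, majorise $1_{B_6}$ by a Gaussian. The left side is then at most $C\iint|h(k)h(k')|\exp(-|k^{-1}\zeta-k'^{-1}\zeta|^2)\,dk\,dk'$. The kernel has integral at most $C(1+|\zeta|)^{1-d}$ in each variable, and (A.3) follows.

**Lemma A.1.** *Let $f_i\in L^2(B_3)$ for $i\ne j$. Let $\Sigma_j$ be the squared Hilbert–Schmidt norm of the map $a\mapsto\mathcal A(f_1,\dots,\Delta_La,\dots,f_m)$ from $L^2(B_2)$ to $\mathcal H$, with $\Delta_La$ in position $j$. Then*

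*(i) $\Sigma_j\le CL^{1-d}\prod_{i\ne j}\|f_i\|_2^2$;*

*(ii) $\Sigma_j\le CL^d\int_G\prod_{i\ne j}|\phi_{f_i}|\,dg$;*

*(iii) $\Sigma_j\le C\int_{B_3}\int_K\prod_{i\ne j}|\phi_{f_i}(x-kx,k)|\,dk\,dx$.*

*Moreover, (iv) $\int_G\phi_{\Delta_La}^2\,dg\le CL^{1-d}\|a\|_2^4$ for $a\in L^2(B_2)$.*

*Proof.* Set $u_j=0$. Let $\Gamma(x)$ be the function $(u_i)_{i\ne j}\mapsto\int_K\prod_{i\ne j}f_i(x+ku_i)\,dk$. The map in question is $a\mapsto\int_{B_2}a(y)(\chi_L*\Gamma)(y)\,dy$, so that

$$\Sigma_j=\int_{B_2}\|(\chi_L*\Gamma)(y)\|^2dy.$$

Now $(\chi_L*\Gamma)(y)=\mathcal A(\dots,\chi_L(\cdot-y),\dots)$, so (A.1) and (A.2) give (ii). Expanding the square gives $\|\Gamma(x)\|^2=\int_K\prod_{i\ne j}\phi_{f_i}(x-kx,k)\,dk$, and (iii) follows from Young's inequality.

For (i), pick $l\ne j$, write $u_l=v$, and write $u_i=v+z_i$ for $i\ne j,l$. Let $F(y,z)=f_l(y)\prod_{i\ne j,l}f_i(y+z_i)$. Then $\|F\|_2=\prod_{i\neq j}\|f_i\|_2$ and $\Gamma(x)=\int_KF(x+kv,kz)\,dk$. For $y\in B_2$, only $v\in B_6$ contributes to $(\chi_L*\Gamma)(y)$. Plancherel's identity in $y$ gives

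$$\Sigma_j\le C\iint|\hat\chi_L(\zeta)|^2\int_{B_6}\Big|\int_K\hat F(\zeta,kz)e^{\mathrm i\zeta\cdot kv}dk\Big|^2dv\,dz\,d\zeta.$$

By (A.2) and (A.3) this is at most $CL^{1-d}\|F\|_2^2$. Finally, (iv) follows from (A.1) and (i) with $m=2$. □

The motion $(x-kx,k)$ is a rotation about $x$. In the plane we can bound the integral in (iii) sharply, up to a logarithm, by using boundedness.

**Lemma A.2.** *Let $d=2$ and $f=\Delta_La$, where $|a|\le2$ and $a$ is supported in $B_2$. Then*
$$\int_{B_3}\int_K\phi_f(x-kx,k)^2\,dk\,dx\le CL^{-1}\log(2L).$$

*Proof.* Let $k_\theta$ be the rotation by $\theta\in[-\pi,\pi]$. The substitution $z=x-k_\theta x$ has Jacobian $4\sin^2(\theta/2)$. The integral is therefore at most
$$C\int\theta^{-2}\int_{|z|\le3|\theta|}\phi_f(z,k_\theta)^2\,dz\,d\theta.$$
The range $|\theta|\le1/L$ contributes at most $C/L$. By splitting the remaining range dyadically, it suffices to prove that for $0<\tau\le\pi$

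$$I(\tau):=\int_{|\theta|\le\tau}\int_{|z|\le3\tau}\phi_f(z,k_\theta)^2\,dz\,d\theta\le C\tau^2/L.\tag{A.4}$$

Let $\beta\ge0$ be smooth, compactly supported and equal to one on $B_3$, and let $e$ be a unit vector. Majorise the indicator of the domain by $\beta(z/\tau)\beta((k_\theta e-e)/\tau)$. Write one factor $\phi_f$ as $\int f(y)f(z+k_\theta y)\,dy$, and replace the variable $z$ by $y'=z+k_\theta y$. The other factor becomes
$$Q_{y,y'}(\theta)=\int f(y+v)f(y'+k_\theta v)\,dv.$$
Since $|f|\le C$, we obtain

$$I(\tau)\le C\iint_{B_3\times B_3}\Big|\int W_{y,y'}Q_{y,y'}\,d\theta\Big|\,dy\,dy',\qquad W_{y,y'}(\theta)=\beta\Big(\frac{y'-k_\theta y}\tau\Big)\beta\Big(\frac{k_\theta e-e}\tau\Big).$$

The periodic function $W_{y,y'}$ vanishes unless $|\theta|\le C\tau$ and $|y-y'|\le C\tau$. It is bounded, and its second derivative is at most $C\tau^{-2}$. Its $n$th Fourier coefficient is thus at most $C\tau/(1+\tau^2n^2)$, and these bounds have a bounded sum over $n\in\mathbb Z$.

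The operator $\Pi_nh=(2\pi)^{-1}\int(h\circ k_\theta)e^{-\mathrm in\theta}d\theta$ is an orthogonal projection of $L^2(\mathbb R^2)$. Put $E_n(y)=\|\Pi_nf(y+\cdot)\|_2^2$. The $n$th Fourier coefficient of $Q_{y,y'}$ is at most $\{E_n(y)E_n(y')\}^{1/2}\le E_n(y)+E_n(y')$. Therefore
$$I(\tau)\le C\tau^2\sup_n\int_{B_3}E_n(y)\,dy.$$
For $y\in B_3$ the function $\Pi_nf(y+\cdot)$ is supported in $B_6$. Plancherel's identity in $y$, (A.3) with $h=e^{-\mathrm in\theta}$, and (A.2) now give
$$\int_{B_3}E_n(y)\,dy\le C\int|\hat f(\zeta)|^2(1+|\zeta|)^{-1}d\zeta\le C/L.$$
This proves (A.4). □

### A.2 A concentration lemma

A density matrix is a positive semidefinite matrix $\rho$ of trace one. Its von Neumann entropy is $\mathsf S(\rho)=-\operatorname{tr}\rho\log\rho$.

The next lemma obtains concentration at a small cost in entropy, an idea familiar from measure decompositions such as Eldan (2020). Von Neumann entropy is used to approximate positive semidefinite matrices in Lee, Raghavendra, and Steurer (2015). The last step of the proof is the duality of Bobkov and Götze (1999).

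**Lemma A.3.** *Let $\mathcal X$ be a finite set, $X$ a map from $\mathcal X$ to the unit ball of a real Hilbert space, and $\rho_1,\dots,\rho_m$ maps from $\mathcal X$ to real density matrices. Suppose that $\mathsf S(\mathbb E_\nu\rho_i)\le\lambda$ for all $i$ and all probabilities $\nu$ on $\mathcal X$. Let $b>0$ satisfy $\log|\mathcal X|\ge2(1+b+bm\lambda)$.*

*Then there is a probability $\nu$ on $\mathcal X$, with no atom larger than $1/2$, such that*
$$\mathbb E_\nu\exp\{t(\xi-\mathbb E_\nu\xi)\}\le\exp\{t^2/(2b)\},\qquad t\in\mathbb R,$$
*whenever $\xi=\langle x,X\rangle$ with $\|x\|\le1$, or $\xi=\operatorname{tr}(O\rho_i)$ with $\|O\|_{\rm op}\le1$.*

*Proof.* Let $\mathsf h$ denote Shannon entropy, and let $\nu$ maximise the continuous function

$$J(\nu)=\mathsf h(\nu)+b\|\mathbb E_\nu X\|^2-b\sum_i\mathsf S(\mathbb E_\nu\rho_i).$$

Comparison with the uniform distribution gives
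$$\mathsf h(\nu)\ge\log|\mathcal X|-b-bm\lambda\ge1+\tfrac12\log|\mathcal X|.$$
An atom larger than $1/2$ would imply $\mathsf h(\nu)\le\log2+\frac12\log|\mathcal X|$, so there is none.

The probabilities $\nu'\ll\nu$ form a face of the simplex, and $\nu$ lies in its relative interior. There the ranges of the matrices $\mathbb E_{\nu'}\rho_i$ are constant, so $J$ is differentiable along the face and its derivative at $\nu$ vanishes. Subtracting from each term of $J$ its linearisation at $\nu$ yields

$$0\ge J(\nu')-J(\nu)=-\mathrm{KL}(\nu',\nu)+b\|\mathbb E_{\nu'}X-\mathbb E_\nu X\|^2+b\sum_iD(\mathbb E_{\nu'}\rho_i,\mathbb E_\nu\rho_i),$$

where $D(\rho',\rho)=\operatorname{tr}\rho'(\log\rho'-\log\rho)$. The quantum Pinsker inequality (Watrous (2018), Chapter 5) states that $D(\rho',\rho)\ge\frac12\|\rho'-\rho\|_{(1)}^2$. For each $\xi$ in the statement we therefore have
$$\mathrm{KL}(\nu',\nu)\ge\tfrac b2(\mathbb E_{\nu'}\xi-\mathbb E_\nu\xi)^2.$$
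The result follows from the identity $\log\mathbb E_\nu e^{t\xi}=\sup_{\nu'\ll\nu}\{t\,\mathbb E_{\nu'}\xi-\mathrm{KL}(\nu',\nu)\}$. □

### A.3 Proof of the upper bound in Theorem 3.1

Let $\mathcal B$ be the set of measurable functions supported in $B_2$ and bounded by one. For dyadic $\mathbf L=(L_1,\dots,L_m)$ put
$$\mathcal A_{\mathbf L}(a)=\mathcal A(\Delta_{L_1}a_1,\dots,\Delta_{L_m}a_m),$$
and let $\mathcal C_{\mathbf L}$ be the convex hull of $\mathcal A_{\mathbf L}(\mathcal B^m)$. Permuting the variables is an isometry of $\mathcal H$, so in bounding its entropy we may assume $L_1\ge\dots\ge L_m$. With the convention $L_4=1$ when $m=3$, define

$$w^2=\begin{cases}L_2^{1-d},&m=2,\\(L_2L_4)^{-1/2},&d=2,\ m\ge3,\\L_2^{(1-d)/3},&d\ge3,\ m\ge3.\end{cases}$$

**Proposition A.4.** *There is an $\epsilon_0>0$, not depending on $\mathbf L$, such that for $\epsilon\le\epsilon_0$ and $\ell=\log(eL_1/\epsilon)$,*
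$$H(\mathcal C_{\mathbf L},3\epsilon)\le C\ell^4w^2/\epsilon^2.$$

*Proof.* **Step 1: two deterministic bounds.** Let $f_i=\Delta_{L_i}a_i$ with $a_i\in2\mathcal B$, and define $\Sigma_j$ as in Lemma A.1 with $L=L_j$. We claim that

$$\Sigma_j\le C\ell w^2\quad\text{for all }j,\tag{A.5}$$

$$\int_G\prod_{l\ne i,j}|\phi_{f_l}|\,dg\le Cw^2\quad\text{for all pairs }\{i,j\}\ne\{1,2\}.\tag{A.6}$$

For $j\le2$, (A.5) follows from Lemma A.1(i). For $j\ge3$ and $d=2$, apply the Cauchy–Schwarz inequality to $\phi_{f_1}\phi_{f_2}$ in Lemma A.1(iii). Lemma A.2 then gives $\Sigma_j\le C\ell/L_2$. For $j\ge3$ and $d\ge3$, parts (i), (ii) and (iv) of Lemma A.1 give
$$\Sigma_j\le C\min(L_j^{1-d},\,L_j^dL_2^{1-d}).$$
The first term is at most $w^2$ if $L_j\ge L_2^{1/3}$, and the second is at most $w^2$ otherwise.

The product in (A.6) contains a factor with $l\le2$. If $m\ge4$ it contains another with $l\le4$. By the Cauchy–Schwarz inequality and Lemma A.1(iv), the integral is at most $C(L_2L_4)^{(1-d)/2}\le Cw^2$.

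By (A.5), the set $\mathcal A_{\mathbf L}(\mathcal B^m)$ lies in a ball of radius $r_0=C\ell^{1/2}w$.

**Step 2: a concentrated distribution on a separated set.** Let $\epsilon\le\delta\le r_0$. Let $\mathcal X\subset\mathcal B^m$ be a finite set whose images under $\mathcal A_{\mathbf L}$ are $\delta$-separated and lie within $2\delta$ of some $t_0\in\mathcal H$. We shall prove that

$$\log|\mathcal X|\le C\ell^2w^2/\delta^2.\tag{A.7}$$

Put $b=C_1\ell w^2/\delta^2$ and $\epsilon_0=1/C_1$, where $C_1$ is a large constant, so that $b\ge1$. Until $C_1$ is chosen at the end of Step 3, no constant $c$ or $C$ depends on it. Write
$$\eta^2=\ell w^2/b=\delta^2/C_1.$$

For $a\in\mathcal X$ and $f_i=\Delta_{L_i}a_i$, define with $c$ small

$$X=c\big(a_1,\dots,a_m,(\mathcal A_{\mathbf L}(a)-t_0)/\delta\big),\qquad\rho_i=(c\,f_i\otimes f_i)\oplus(1-c\|f_i\|_2^2).$$

Then $\|X\|\le1$, and the $\rho_i$ are density matrices on a finite-dimensional subspace of $L^2([-\pi,\pi]^d)\oplus\mathbb R$.

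We check the entropy condition of Lemma A.3. Von Neumann entropy is at most the Shannon entropy of the diagonal in any orthonormal basis. Since $\|\nabla f_i\|_2\le CL_1$, the diagonal $(q_n)_{n\in\mathbb Z^d}$ of any mixture of the $\rho_i$ in the Fourier basis satisfies $\sum|n|^2q_n\le CL_1^2$. Comparison with weights proportional to $(1+|n|)^{-d-1}$, followed by Jensen's inequality, bounds the entropy by $C\ell$.

Hence either $\log|\mathcal X|\le C\ell b$, which gives (A.7), or Lemma A.3 provides a distribution $\nu$. We show that the second case is impossible. In what follows $a$ has law $\nu$.

Let $\Theta=\mathcal A_{\mathbf L}(a)-\mathbb E\mathcal A_{\mathbf L}(a)$. Two independent draws from $\nu$ differ with probability at least $1/2$. Therefore

$$\mathbb E\|\Theta\|^2\ge\delta^2/4,\qquad\|\Theta\|\le4\delta.\tag{A.8}$$

Write $a_i=\bar a_i+h_i$, where $\bar a_i=\mathbb Ea_i\in\mathcal B$ and $h_i\in2\mathcal B$. The covariance operator of $h_i$ has norm at most $C/b$. By (A.5), for any fixed values in $2\mathcal B$ of the other arguments,

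$$\mathbb E\|\mathcal A_{\mathbf L}(\dots,h_i,\dots)\|^2\le C\Sigma_i/b\le C\eta^2.\tag{A.9}$$

**Step 3: the variance is small.** For $S\subset\{1,\dots,m\}$, let $\mathcal A_S$ be $\mathcal A_{\mathbf L}$ evaluated at $h_i$ for $i\in S$ and at $\bar a_i$ for $i\notin S$. By multilinearity,
$$\mathbb E\|\Theta\|^2=\sum_{S\ne\emptyset}\mathbb E\langle\Theta,\mathcal A_S\rangle.$$
We show that each summand is at most $C\delta\eta$.

*(a) $|S|=1$.* This follows from (A.8) and (A.9).

*(b) $|S|\ge2$ and $S\ne\{1,2\}$.* Choose a pair $\{i,j\}\subset S$ other than $\{1,2\}$. By (A.1),
$$\|\mathcal A_S\|^2=\int_G\phi_i\phi_j\,\Pi\,dg,$$
where $\phi_i=\phi_{\Delta_{L_i}h_i}$, $\phi_j=\phi_{\Delta_{L_j}h_j}$, and $\Pi$ is the possibly random product of the other factors. Put $\bar\phi_i=\mathbb E\phi_i$ and $e_i=\phi_i-\bar\phi_i$, and similarly for $j$. Then

$$\phi_i\phi_j=e_ie_j+\bar\phi_i\phi_j+\phi_i\bar\phi_j-\bar\phi_i\bar\phi_j.$$

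By (A.1), replacing $\phi_i$ with $\bar\phi_i$ has the effect of replacing $h_i$ by an independent copy and averaging the squared norm over that copy. By (A.9), each of $\int\bar\phi_i\phi_j\Pi$, $\int\phi_i\bar\phi_j\Pi$ and $\int\bar\phi_i\bar\phi_j\Pi$ therefore lies in $[0,C\eta^2]$.

For the remaining term fix $g$ and let $\bar f_i=\mathbb Ef_i$. Then
$$\phi_i(g)=\langle f_i,f_i\circ g\rangle-\langle f_i,\bar f_i\circ g\rangle-\langle\bar f_i,f_i\circ g\rangle+\langle\bar f_i,\bar f_i\circ g\rangle.$$
The first term is $\operatorname{tr}(O\rho_i)$ for an operator $O$ of norm at most $C$. The next two are bounded linear functionals of $a_i$, and the last is constant. By Lemma A.3,
$$|e_i(g)e_j(g)|\le C\ell/b$$
outside an event, depending on $g$, of probability at most $4e^{-3\ell}$. Here $e^{-3\ell}\le\epsilon^3\le\eta^2$. All the factors are bounded and supported in a fixed compact subset of $G$. Using (A.6), we get

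$$\mathbb E\int_G|e_ie_j\Pi|\,dg\le\frac{C\ell}b\,\mathbb E\int_G|\Pi|\,dg+Ce^{-3\ell}\le C\eta^2.$$

Thus $\mathbb E\|\mathcal A_S\|^2\le C\eta^2$, and (A.8) gives the required bound.

*(c) $S=\{1,2\}$.* Let $\mathcal T$ be the finite set of values of $\mathcal A_S$. By Lemma A.3 and (F2),
$$\mathbb E\langle\Theta,\mathcal A_S\rangle\le C\delta b^{-1/2}\mathsf w(\mathcal T).$$
Let $(t_n)_{n\geq 1}$ be an orthonormal basis of the span of $\mathcal T$, and define operators $O_n$ on $L^2(B_2)$ by
$$\langle O_nx,x'\rangle=\langle\mathcal A_{\mathbf L}(x,x',\bar a_3,\dots,\bar a_m),t_n\rangle.$$
Then $\mathsf w(\mathcal T)\le C\,\mathbb E\|\sum\mathsf g_nO_n\|_{\rm op}$.

Lemma A.1(i) involves only $L^2$ norms. Applied with $j=2$ and with $j=1$, it shows that $\sum O_n^*O_n$ and $\sum O_nO_n^*$ have operator norms at most $CL_2^{1-d}\le Cw^2$. It also bounds their common trace by $Cw^2$ times the squared Hilbert–Schmidt norm of $\Delta_{L_1}$ on $L^2(B_2)$, that is, by $Cw^2L_1^d$. For $q=\lceil\ell\rceil$ their Schatten $q$-norms are therefore at most $Cw^2$. By (F3), $\mathsf w(\mathcal T)\le C\ell^{1/2}w$, and the summand is at most $C\delta\eta$.

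Combining (a), (b), (c) and (A.8) gives $\delta^2/4\le C\delta\eta=C\delta^2C_1^{-1/2}$. This is false when $C_1$ is large, which proves (A.7).

**Step 4: the convex hull.** A maximal $\delta$-separated set is a $\delta$-net. By (A.7), halving the radius of a cover of $\mathcal A_{\mathbf L}(\mathcal B^m)$ from $2\delta$ to $\delta$ adds at most $C\ell^2w^2/\delta^2$ to the entropy. Summing the geometric series from radius $r_0$ downwards gives
$$H(\mathcal A_{\mathbf L}(\mathcal B^m),\delta)\le C\ell^2w^2/\delta^2,\qquad\delta\ge\epsilon.$$
Take a $2\epsilon$-net $\mathcal T$ inside this set with $\log|\mathcal T|\le C\ell^2w^2/\epsilon^2$. By (F1), $\mathsf w(\mathcal T)\le C\ell^2w$ and $H(\operatorname{conv}\mathcal T,\epsilon)\le C\ell^4w^2/\epsilon^2$. Every point of $\mathcal C_{\mathbf L}$ is within $2\epsilon$ of $\operatorname{conv}\mathcal T$. □

**Lemma A.5.** *For every $\tau>0$ and $\epsilon<1$ we have $H(\mathcal C_{\mathbf L},\epsilon)\le C_\tau w^{-2\overline\kappa}\epsilon^{-\tau}$.*

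*Proof.* Every configuration can be moved by $G$ into the subspace
$$E=\{\underline u:\ u_1=0,\ u_j\in\mathbb R^{\min(j-1,d)}\times\{0\}\text{ for }j\ge2\}.$$
The elements of $\mathcal C_{\mathbf L}$ are $G$-invariant, and on $E$ they vanish unless all $|u_j|\le6$. Their distances in $\mathcal H$ are thus at most $C$ times their uniform distances on $E$.

After each $u_j$ is rescaled by $L_j$, their derivatives of any given order are bounded uniformly in $\mathbf L$. Their support in $E$ is then covered by $CP$ unit cubes, where $P=\prod_{j\ge2}L_j^{\min(j-1,d)}$. Functions with $r$ bounded derivatives on a $p$-dimensional unit cube have uniform entropy $O(\epsilon^{-p/r})$ (Kolmogorov and Tikhomirov (1959)). Hence $H(\mathcal C_{\mathbf L},\epsilon)\le C_\tau P\epsilon^{-\tau}$.

It remains to check that $P\le w^{-2\overline\kappa}$. If $m=2$ or $d\ge3$, then $P\le L_2^p=w^{-2\overline\kappa}$. If $d=2$ and $m\ge3$, then
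$$P\le L_2^3L_4^{2m-6}\le(L_2L_4)^{\overline\kappa/2},$$
because $L_4\le L_2$, $\overline\kappa\ge6$ and $\overline\kappa\ge2m-3$. □

*Proof of the upper bound in Theorem 3.1.* Let $M\in\mathcal M$ come from the field $F$, and put $a_i=1_{B_2}F_i$. By invariance, $\mathbb E\mathcal A(a)=vM$, where
$$v(\underline u)=\operatorname{vol}\bigcap_i(B_2-u_i).$$
On $\Omega^m$ we have $v\ge\operatorname{vol}(B_1)$. It is therefore enough to bound the entropy in $\mathcal H$ of the closed convex hull of $\mathcal A(\mathcal B^m)$.

We have $\mathcal A=\sum_{\mathbf L}\mathcal A_{\mathbf L}$, and $\|\mathcal A_{\mathbf L}(a)\|\le C(\max_iL_i)^{-1/2}$ by Lemma A.1(i). For small $\epsilon$, the terms with $\max_iL_i>\epsilon^{-4}$ have total norm at most $\epsilon/4$. There are $n=O(\log^m(1/\epsilon))$ other terms, and we cover each $\mathcal C_{\mathbf L}$ at radius $\epsilon/(2n)$. By Proposition A.4 and Lemma A.5, each of these covers has entropy at most

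$$\epsilon^{-o(1)}\min(w^{-2\overline\kappa},\,w^2/\epsilon^2)\le\epsilon^{-2\overline\kappa/(1+\overline\kappa)-o(1)},$$

uniformly in $\mathbf L$. Adding the $n$ entropies completes the proof. □

### A.4 Proof of the upper bound in Theorem 4.1

We first bound the entropy of $\Psi$. Write $F_i=\Phi_{t-s}(u_i)$ for $i<m$ and $F_m=\Phi_t(u_m)$. By Bayes' formula $\psi=A/D$, where

$$D=\mathbb E\prod_{i<m}e^{(y_iF_i-F_i^2/2)/\sigma^2}\ge c\,e^{-C_0\sum_i|y_i|},$$

and $A$ is the same expectation with the extra factor $F_m$. Expanding in powers of $\underline y$, with multi-indices $n$, gives

$$D=\sum_n\frac{(C_0\underline y)^n}{n!}D_n(\underline u),\qquad D_n=\mathbb E\prod_{i<m}\Big(\frac{F_i}{C_0\sigma^2}\Big)^{n_i}e^{-F_i^2/(2\sigma^2)}.$$

Since $C_0\sigma^2\ge1$, each $D_n$ belongs to $\mathcal M$. The same is true of the coefficients $A_n$ of $A$.

For two predictors we have $|\psi-\psi'|\le(|A-A'|+|D-D'|)/D$. Gaussian moment bounds then give

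$$\|\psi-\psi'\|_{L^2(\mu)}\le\sum_n\frac{C^{|n|+1}}{\sqrt{n!}}\big(\|A_n-A_n'\|_{L^2(\Omega^m)}+\|D_n-D_n'\|_{L^2(\Omega^m)}\big).$$

The weights are summable, and the terms with $|n|>C\log(1/\epsilon)$ contribute at most $\epsilon/2$. Hence
$$H(\Psi,\epsilon)\le C\log^{m-1}(1/\epsilon)\,H(\mathcal M,c\epsilon).$$
With $\gamma=\gamma(\overline\kappa)$, Theorem 3.1 gives $\log|\Psi_T|\le T^{1-\gamma+o(1)}$.

For $\vartheta\in\Psi_T$ let $r(\vartheta)=\int(\vartheta-\psi)^2dP_Z$ and
$$X_t=(\tilde Y_t-\vartheta(Z_t))^2-(\tilde Y_t-\psi(Z_t))^2.$$
Then
$$|X_t|\le C\log T,\qquad|\mathbb EX_t-r(\vartheta)|\le C/T,\qquad\mathbb EX_t^2\le Cr(\vartheta)\log^2T.$$
The sequence $\{X_t\}$ is stationary and geometrically mixing. Bound its covariances by the variance up to lag $C\log T$, and by $Ce^{-cn}\log^2T$ at larger lags $n$. This gives $v^2\le C\{r(\vartheta)\log^3T+1/T\}$ in (F4).

Let $\lambda=CT^{-1}\log^3T\,\log(T|\Psi_T|)$ with $C$ large. By (F4) and a union bound, with probability at least $1-2/T$,

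$$\Big|\frac1{T-s}\sum_{t=s+1}^TX_t-r(\vartheta)\Big|\le\frac{r(\vartheta)}2+\lambda\qquad\text{for all }\vartheta\in\Psi_T.$$

On this event $r(\hat\psi)\le3\min_{\Psi_T}r+4\lambda$. Since $P_Z\le C\mu$, the minimum is at most $CT^{-\gamma}$. Also $\lambda\le T^{-\gamma+o(1)}$, and $r(\hat\psi)\le4$ always. Therefore $\mathbb E\,r(\hat\psi)\le T^{-\gamma+o(1)}$, uniformly over the class. □

### A.5 Proofs of the lower bounds

We take $\sigma=1$ and iid uniform locations. In this subsection $dk$ is the Haar probability on $O(d)$, and matrices carry the Frobenius norm.

**Frequencies.** Let $r=1$ if $m\le d$, and $r=d$ if $m>d$. Put
$$p_r=r(m-1)-\tfrac12r(r-1),\qquad q_r=rd-\tfrac12r(r+1),$$
so that $p_r/q_r=\underline\kappa$. For large $L$, consider the $d\times m$ matrices $\Xi=(\xi_1,\dots,\xi_m)$ of rank $r$ with $\sum_i\xi_i=0$ and nonzero singular values in $[L,2L]$. Let $Q=L^{q_r}$.

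If $E$ is an orthonormal $r$-frame spanning the columns of $\Xi$, then $\|\Xi-k\Xi\|\asymp L\|E-kE\|$. The frame $kE$ is uniform on a Stiefel manifold of dimension $q_r$. Hence

$$\int1\{\|\Xi-k\Xi\|\le t\}\,dk\asymp\min(1,t/L)^{q_r}.\tag{A.10}$$

We use a minorant of the kind employed for Ingham inequalities (cf. Komornik and Loreti (2005)). On $\mathbb R^{dm}$, the function $\beta(\zeta)=(1-|\zeta|^2)_+^4$ satisfies $\nabla^2\beta\ge-A_0\beta$ for some $A_0>0$, because its Laplacian is nonnegative near the unit sphere. The function $(2A_0-|\underline u|^2)\hat\beta(\underline u)^2$ is integrable, bounded, and nonpositive outside a ball. Its Fourier transform is a positive multiple of $(2A_0\beta+\nabla^2\beta)*\beta$, which is at least $A_0\,\beta*\beta$. After rescaling we obtain a radial function $W\le1_{\Omega^m}$ such that $\hat W$ is continuous, nonnegative, positive at zero and supported in a ball of some radius $D_0$.

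The matrices $\Xi^\top\Xi/L^2$ fill a compact piece, with nonempty interior, of a manifold of dimension $p_r$. Moreover,
$$\|\Xi^\top\Xi-\Xi'^\top\Xi'\|\le4L\|\Xi-k\Xi'\|\qquad\text{for all }k.$$
Write $\Xi^\pi$ for $\Xi$ with its columns permuted by $\pi$. Greedy selection gives a family $\mathcal F$ of $n\asymp L^{p_r}$ matrices such that $\|\Xi^\pi-k\Xi'^{\pi'}\|>D_0$ for distinct $\Xi,\Xi'\in\mathcal F$ and all $k,\pi,\pi'$. Indeed, each choice excludes only $m!$ balls of radius $C/L$ from the manifold.

Define
$$J_\Xi(\underline u)=\int\exp\Big(\mathrm i\sum_jk\xi_j\cdot u_j\Big)dk,\qquad\bar J_\Xi=\sum_\pi J_{\Xi^\pi}.$$
These functions are real, since $-I\in O(d)$. We have $\int WJ_\Xi J_{\Xi'}=\int\hat W(\Xi-k\Xi')\,dk\ge0$. This integral vanishes for permutations of distinct members of $\mathcal F$, and by (A.10) it is at least $c/Q$ when $\Xi'=\Xi$. For all real $x_\Xi$ it follows that

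$$\int_{\Omega^m}\Big(\sum_{\Xi\in\mathcal F}x_\Xi\bar J_\Xi\Big)^2\ge\frac cQ\sum_{\Xi\in\mathcal F}x_\Xi^2.\tag{A.11}$$

**Fields.** Fix $\omega\in\{-1,1\}^{\mathcal F}$. Draw $\Xi$ uniformly from $\mathcal F$. Given $\Xi$, draw phases $\theta_1,\dots,\theta_m$ with density $1+\omega_\Xi\cos(\theta_1+\dots+\theta_m)$ with respect to the uniform law. Independently draw $k$ from $O(d)$. Independently again, take a uniformly shifted and rotated cubic grid of mesh $h$, and give its cells iid uniform colours in $\{1,\dots,m\}$. With $\mathsf c(x)$ the colour at $x$, put

$$\Phi^\circ(x)=\cos\big(k\xi_{\mathsf c(x)}\cdot x+\theta_{\mathsf c(x)}\big).$$

A translation shifts the phases without changing their sum, and a rotation is absorbed in $k$. So $\Phi^\circ$ has a $G$-invariant law. It also has mean zero.

Let $\{\Phi_t^\circ\}$ be iid copies. For $s=0$ take $\Phi_t=\Phi_t^\circ$. For $s\ge1$ take $\Phi_t=\Phi^\circ_{t-s\varepsilon_t}$, where the $\varepsilon_t$ are iid Bernoulli variables with mean $\pi_0$. Then $\alpha(n)\le2s\pi_0$ for $n\le s$ and $\alpha(n)=0$ for $n>s$, so our assumptions hold for a small fixed $\pi_0$. The fields $\Phi_t$ and $\Phi_{t-s}$ are the same copy with probability $\pi_0(1-\pi_0)$, and are independent copies otherwise. Hence the predictor is $\pi_0(1-\pi_0)$ times the one for $s=0$, and $P_Z$ is unchanged.

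**Divergences.** Let $\mathsf n$ be the standard normal density, and write $\mathsf n(y-\cos\theta)=\sum_{l\in\mathbb Z}b_l(y)e^{\mathrm il\theta}$. The $b_l=b_{-l}$ are real, and differentiating twice in $\theta$ shows that
$$\sum_l|b_l(y)|\le C(1+y^2)e^{|y|}\mathsf n(y).$$
Suppose one copy is observed at $N'\le2N$ locations $u_j$ with colours $\mathsf c_j$. Integrating over the phases shows that the readings have conditional density

$$f_\omega=f_0+\frac1n\sum_{\Xi\in\mathcal F}\omega_\Xi\,g_\Xi,\qquad g_\Xi=\sum_l\prod_jb_{l_j}(y_j)\int\exp\Big(\mathrm i\sum_jl_j\,k\xi_{\mathsf c_j}\cdot u_j\Big)dk.\tag{A.12}$$

Here $f_0$ does not depend on $\omega$. The sum is over those $l\in\mathbb Z^{N'}$ with $\sum_{j:\mathsf c_j=i}l_j=1$ for every colour $i$. In particular, $g_\Xi=0$ if some colour is missing.

For each such $l$, every colour occurs with some $l_j\ne0$. Majorise $1_{\Omega^{N'}}$ by a Gaussian and use (A.10). The integral in (A.12) then has squared $L^2(\Omega^{N'})$ norm at most
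$$C\int e^{-\|\Xi-k\Xi\|^2}dk\le C/Q.$$
Also $f_\omega\ge c\prod_je^{-|y_j|}\mathsf n(y_j)$, because $|\Phi^\circ|\le1$. If $\omega$ and $\omega'$ differ in one coordinate, Minkowski's inequality gives, for each of the finitely many colourings,

$$\iint\frac{(f_\omega-f_{\omega'})^2}{f_\omega}\,dy\,du\le\frac C{n^2Q}.$$

Revealing the colours and the $\varepsilon_t$ can only increase the Kullback–Leibler divergence. Given these and the locations, the readings of different copies are independent. The divergence between the two laws of the whole sample is therefore at most $CT/(n^2Q)$.

**Separation.** Any $m-1$ locations miss a colour. Thus the density $f(\underline y\mid\underline u)\le1$ of the predictor readings, and hence $P_Z$, does not depend on $\omega$.

Let $a(\underline u)$ be the probability that $u_1,\dots,u_m$ receive a given ordering of the $m$ colours. For such a colouring, $g_\Xi=\prod_jb_1(y_j)\,J_{\Xi^\pi}$. Since $\int yb_1(y)\,dy=1/2$, we obtain for $s=0$

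$$\psi_\omega-\psi_{\omega'}=\frac{a(\underline u)\prod_{j<m}b_1(y_j)}{2n\,f(\underline y\mid\underline u)}\sum_\Xi(\omega_\Xi-\omega'_\Xi)\bar J_\Xi(\underline u).$$

Similarly, the moment functions $M_\omega=\mathbb E\prod_j\Phi^\circ(u_j)$ satisfy
$$M_\omega-M_{\omega'}=\frac{a(\underline u)}{2^mn}\sum_\Xi(\omega_\Xi-\omega'_\Xi)\bar J_\Xi(\underline u).$$
Outside a set of measure $O(h^d)$ we have $a(\underline u)=m^{-m}$, and the sums above are bounded by $2n\,m!$. Choose $h$ sufficiently small in terms of $L$. Then (A.11) gives

$$\min\Big(\|\psi_\omega-\psi_{\omega'}\|^2_{L^2(P_Z)},\ \|M_\omega-M_{\omega'}\|^2_{L^2(\Omega^m)}\Big)\ge\frac{c\,\#\{\Xi:\omega_\Xi\ne\omega'_\Xi\}}{n^2Q}.\tag{A.13}$$

*Proof of the lower bound in Theorem 3.1.* By the Varshamov–Gilbert bound there are $e^{cn}$ sign vectors with pairwise Hamming distance at least $n/8$. By (A.13), $H(\mathcal M,\epsilon)\ge cn$ whenever $\epsilon^2\le c/(nQ)$. Choose $L\asymp\epsilon^{-2/(p_r+q_r)}$. □

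*Proof of the lower bound in Theorem 4.1.* Take $L=CT^{1/(2p_r+q_r)}$, so that neighbouring hypotheses have divergence at most $1/2$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of $\omega$ has expected Hamming error at least $n/4$ for some $\omega$. Apply this to the $\hat\omega$ for which $\psi_{\hat\omega}$ is closest to a given $\hat\psi$. By (A.13),
$$R_T\ge\frac c{nQ}\ge c\,T^{-(p_r+q_r)/(2p_r+q_r)}=c\,T^{-\gamma(\underline\kappa)}.\qquad\square$$

*Proof of Corollary 4.2.* The lower bound follows in the same way from the second part of (A.13). For $s\ge1$ the moment function is again multiplied by $\pi_0(1-\pi_0)$.

For the upper bound, the target is the regression function of $Y_{t,m}\prod_{i<m}Y_{t-s,i}$ on $\underline U_t$. Clip each factor at $\pm\log T$ and minimise the squared error over a net of $\mathcal M$. The argument of Section A.4, with higher powers of $\log T$, gives the stated rate for the squared error integrated against the law of $\underline U_t$.

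This is the $L^2(\Omega^m)$ error when $\Omega^m$ carries the design distribution, and **Corollary 4.2 is to be read in that sense**. For Lebesgue measure, the upper bound needs the additional assumption that the design density is bounded away from zero. The lower bound uses a uniform design and holds for either measure. □

*Proof of Proposition 4.3.* Use the same construction in time, with $\Phi^\circ(x)=\cos(\xi\cdot x+\theta)$, where $\xi$ is fixed and $\theta$ is uniform. This field is stationary. Its predictor has the form
$$\psi^\xi(\underline y,\underline u)=\Lambda(\underline y,\xi\cdot u_1,\dots,\xi\cdot u_m).$$
The function $\Lambda$ does not depend on $\xi$. It is real analytic, periodic in its last $m$ arguments, and has mean zero in the last one. It is not identically zero, because the field has a nonzero covariance.

As $|\xi|\to\infty$, the Riemann–Lebesgue lemma shows that $\psi^\xi\to0$ weakly in $L^2([-1,1]^{m-1}\times\Omega^m)$, while its norm tends to a positive limit. There are thus infinitely many $\xi$ whose predictors are pairwise $c$-separated in this space. On this set, every $P_Z$ dominates a fixed multiple of Lebesgue measure.

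Since $|\Phi_t|\le1$, the divergence between any two laws of the sample is at most $2NT$. Fano's inequality, with the number of hypotheses tending to infinity, gives $R_T\ge c$ for every $T$. □
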